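# NEARLY LINEAR TIME RANDOM BATCH METHODS FOR INTERACTING PARTICLE DIFFUSION WITH CORRELATED NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a random batch method for $n$-particle diffusions in which the noise, as well as the drift, couples every pair of particles, as in Brownian dynamics with hydrodynamic interactions. We assume that the coefficients are mean-field averages of bounded few-body terms, that the terms of the diffusion matrix are Hölder continuous, and that this matrix is uniformly elliptic. The coupling need not be weak. The method samples the joint law of all particles of the continuous time system, at $J$ given times in $[0,T]$, to total variation error $\varepsilon$. For fixed model constants its expected running time is $n(J+T)\,\mathrm{polylog}(n(J+T)/\varepsilon)$. The main step samples a Gaussian vector without reading most of its covariance. For an $n\times n$ kernel covariance $K+\lambda I$ of effective dimension at most $D$, with $8\le D\le n/2$, it reads $O(nD\log^4(n/\varepsilon))$ entries, and $\Omega(nD)$ are necessary. For uniformly elliptic mean-field covariances, nearly linearly many entries suffice for sampling, whereas computing a matrix whose Gaussian law is close to the target takes $\Omega(n^2)$.

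## 1. Introduction

In many particle systems the random forces on different particles are correlated, and the correlation depends on the configuration. Colloidal particles share the thermal fluctuations of their solvent [10]. In the stochastic form of Stein variational gradient descent, the covariance of the noise is a kernel matrix [9]. Each step of a simulation must then sample a Gaussian vector with a new dense covariance. Cholesky factorization takes cubic time, and merely evaluating the matrix takes quadratic time.

We show that neither cost is necessary. For bounded mean-field interactions with Hölder continuous, uniformly elliptic noise, a nearly linear number of coefficient evaluations gives an output that is statistically indistinguishable from the continuous time system at the chosen observation times.

### 1.1. Random Batch Methods and Correlated Noise

The random batch method of Jin, Li and Liu [18] lets each particle interact with $B$ random partners per step. Nagaraj [21] observed that the batch error can be hidden in the Brownian increment by subtracting an estimate of its covariance; see also [7]. For independent additive noise, this reproduces the trajectory law of the Euler scheme with step $\alpha$ once $B\gg(\alpha nT)^{1/3}$.

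Subsampling the diffusion matrix raises a new difficulty. Keeping $B$ entries per row of a typical mean-field matrix changes it by about $\sqrt{n/B}$ in Frobenius norm. For $B\ll n$, the Gaussian law given the batch is then almost singular with respect to the correct one.

The usual samplers for correlated noise work with the whole matrix. Fixman's polynomial method [14] and the approximation of Geyer and Winter [16] take at least quadratic time per step when the matrix is given by its entries. Linear scaling per step is available for the Rotne–Prager–Yamakawa kernel through its analytic structure [13]. For general kernel matrices, Nyström sampling gives a constant factor spectral approximation from about $nD$ entries [20], but such an approximation does not control total variation. Total variation guarantees for Gaussian process samplers are studied in [22].

A separate line of work removes the time discretization error. Girsanov rejection [3, 6] changes the drift but cannot change the diffusion matrix. Blanchet, Jin and Liu [4] simulate uniformly elliptic diffusions with bounded differentiable coefficients exactly, with finite expected work. In our setting, one evaluation of the full diffusion matrix already costs order $n^2$. We know of no earlier subquadratic total variation guarantee for dense correlated noise with black-box coefficients.

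### 1.2. Correlated Noise Random Batch Method

Our method, CN-RBM, has three parts.

First, we modify the covariance correction of [21] so that a random batch computes a matrix–vector product with an error of *known* Gaussian law. This rests on the Poisson product identity behind the rejection samplers of [3, 5].

Second, we use these products in a polynomial square root method in the spirit of [14]. The accumulated error has a covariance that is a known polynomial of the unknown matrix. We subtract this polynomial before taking the square root. The correction is therefore a scalar computation, and nothing has to be estimated.

Third, we pass to continuous time. Parametrix estimators [2, 17] account for varying coefficients by signed weights at random times. We generate those times backwards, as in clan of ancestors constructions [12], at rates that make each weight nearly a probability density for the noise of a few particles.

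That sampling in total variation can be cheaper than computing or learning has been seen in other settings [1, 19].

*Remark 1.1.* The mean-field normalization and the ellipticity are real restrictions, and the cost grows polynomially with the ratio of interaction strength to ellipticity. The nearly linear bound covers hydrodynamic kernels regularized at a fixed length. It does not cover suspensions at fixed volume fraction. We have not optimized the powers of the logarithms.

### 1.3. Organization

Section 2 describes the model and Section 3 constructs CN-RBM. The results are stated in Section 4, and the particle theorem is proved in Section 5. Section 6 contains two lemmas and the remaining upper and lower bounds. Section 7 analyzes the Gaussian sampler.

## 2. Notation and Problem Setup

A configuration is $x=(x^1,\dots,x^n)\in\mathbb R^{nd}$. Fix $k\ge2$. For a tuple $e=(i_1,\dots,i_k)\in[n]^k$, write $i\in e$ if $i$ occurs in $e$, and let $\Pi_e$ project onto the coordinates of these particles. We are given vectors $b_e(x)=\Pi_eb_e(x)$ and symmetric matrices $a_e(x)=\Pi_ea_e(x)\Pi_e$, both measurable functions of $\Pi_ex$. The particle system is

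$$dX_t=b(X_t)\,dt+a(X_t)^{1/2}dW_t,\qquad b=n^{1-k}\sum_eb_e,\qquad a=n^{1-k}\sum_ea_e. \tag{2.1}$$

The terms may differ from tuple to tuple, and an individual $a_e$ may be indefinite. A *query* evaluates one pair $(b_e,a_e)$ at one point. Real arithmetic, elementary functions, and uniform or Gaussian scalar draws have unit cost.

*Remark 2.1.* Let $\mathsf O$ be a bounded, Lipschitz, divergence-free, positive definite matrix kernel, and let $f$ be a bounded pair force. Brownian dynamics with mobility $\mathcal M^{ij}=\delta_{ij}I+\mathsf O(x^i-x^j)/n$ and forces $F^j=\frac1n\sum_lf(x^j,x^l)$ has $b=\mathcal MF$ and $a=2\mathcal M$. This is (2.1) with $k=3$, and it satisfies Assumption 1 below.

**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\varphi$ for the standard Gaussian density, and $[y]_c$ for $y$ clipped to $[-c,c]$. Constants $C,c$ may change from line to line. They are universal, except that in statements about (2.1) they may depend on $k$ and on the Hölder exponent $\gamma$. Throughout, $L\ge1$ is an accuracy parameter and $\varepsilon\in(0,1/2]$.

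We use three standard facts, with matrices of size $N\times N$.

**(F1)** For $\Sigma,\Sigma'\succ0$ and $\Delta=\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F$, we have [8]
$$\min(1,\Delta)/100\le \mathrm{TV}(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))\le3\Delta/2.$$
Also $\mathrm{TV}(\mathcal N(y,\eta^2I),\mathcal N(y',\eta^2I))\le|y-y'|/\eta$.

**(F2)** Let $H_j$ be independent symmetric matrices [24]. If $0\preceq H_j\preceq hI$, $\sum\mathbb EH_j\preceq\mu I$ and $t\ge e\mu$, then $\mathbb P(\|\sum H_j\|\ge t)\le N(e\mu/t)^{t/h}$. If instead $\mathbb EH_j=0$, $\|H_j\|\le h$ and $\|\sum\mathbb EH_j^2\|\le v$, this probability is at most $2N\exp(-t^2/(2v+2ht/3))$ for all $t>0$.

**(F3)** $\mathbb P(\chi_r^2>8rL)\le e^{-L}$, since $\mathbb Ee^{\chi^2_r/4}=2^{r/2}$.

## 3. Correlated Noise Random Batch Method (CN-RBM)

### 3.1. Batches with Gaussian Error

Suppose we can sample a vector $u\in\mathbb R^N$ with

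$$|u|^2\le VR,\qquad \mathbb E\,uu^\top\preceq VI,\qquad V\ge R\ge1. \tag{3.1}$$

Given $\eta\in(0,1]$, put $\ell=2\sqrt L$ and $B=\lceil128LV/\eta^2\rceil$. Draw a $\mathrm{Poisson}(B)$ number of independent copies $u_j$, and set $v_j=\ell u_j/B$. Draw independent multipliers $\zeta_j$ with density $\varphi(z)(1+[z/\ell]_1)$. To do so, draw $z\sim\mathcal N(0,1)$, keep it with probability $(1+[z/\ell]_1)/2$, and otherwise change its sign. With $Z\sim\mathcal N(0,I)$, define

$$\mathrm{Batch}_\eta(u)=\sum_j\zeta_jv_j+\Big(\eta^2I-\sum_jv_jv_j^\top\Big)^{1/2}Z. \tag{3.2}$$

The output may be arbitrary if the batch has more than $2B$ members or if $\|\sum_jv_jv_j^\top\|>\eta^2/2$. Compared with [21], the batch size is Poisson, the summands carry multipliers, and the same batch supplies the correction.

**Lemma 3.1.** *Under (3.1), $\mathrm{TV}(\mathrm{Batch}_\eta(u),\mathcal N(\mathbb Eu,\eta^2I))\le(N+B+1)e^{-L}$.*

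### 3.2. Correcting the Square Root

Let $\Sigma=S+\mathbb EY$, where $S$ is known and we can sample the symmetric $N\times N$ matrix $Y$. Each sample comes with an orthogonal projection $\Pi$ of rank at most $r\le N$ such that $Y=Y\Pi$. Suppose that

$$\kappa^{-1}I\preceq\Sigma\preceq I,\qquad\|Y\|\le R,\qquad\|\mathbb EY^2\|\le R,\qquad R\ge1. \tag{3.3}$$

Set $\rho=1-1/(2\kappa)$, $A=(I-\Sigma)/\rho$, $m=\lceil2\kappa L\rceil$ and $\eta^2=1/(4\kappa m)$. Define scalars $q_j$ by

$$q(z)=\sum_{j\ge0}q_jz^j=\Big(1-\rho z-\eta^2\sum_{j=0}^{m-1}z^{2j}\Big)^{1/2}. \tag{3.4}$$

The last sum anticipates the batch errors. Draw one vector $Z\sim\mathcal N(0,I)$ and put $w_m=q_mZ$. For $j=m-1,\dots,0$, using fresh randomness in each batch, compute

$$w_j=q_jZ+\rho^{-1}(I-S)w_{j+1}+\mathrm{Batch}_\eta\big(-\rho^{-1}Yw_{j+1}\mathbf 1\{|\Pi w_{j+1}|^2\le16rL\}\big). \tag{3.5}$$

The batches use $V=64rLR$. The output is $w_0$.

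**Proposition 3.2.** *Under (3.3), this procedure uses at most $CrR\kappa^3L^4$ samples of $Y$, and*
$$\mathrm{TV}(w_0,\mathcal N(0,\Sigma))\le C(NR\kappa L)^Ce^{-L/2}.$$
*If $S$ is diagonal and every $\Pi$ is a coordinate projection, the same guarantee is achieved with $C(N+R)(r\kappa L)^C$ further operations.*

Both statements are proved in Section 7.

### 3.3. Accounting for Varying Coefficients

Suppose $a\succeq2I$, which a time change will arrange. We describe one step of length $\delta\le1$ from a configuration $x_0$. Put $\Delta_e(x)=a_e(x)-a_e(x_0)$. The generator of (2.1) is

$$\tfrac12a(x_0):\nabla^2+n^{1-k}\sum_e\mathcal D_e,\qquad\mathcal D_e=b_e\cdot\nabla+\tfrac12\Delta_e:\nabla^2. \tag{3.6}$$

We split the frozen noise into a Brownian motion $G$ with covariance $a(x_0)-I$ and a unit noise private to each particle. The terms $\mathcal D_e$ will act by tilting the private noise.

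**The schedule.** A schedule is a finite set of *events* $(s,e)$ with $s\in(0,\delta)$. The events containing particle $i$ cut $[0,\delta]$ into the *segments* of $i$. Let $g_i(s)$ be the time from $s$ to the first event strictly after $s$ that contains $i$, or to $\delta$ if there is none.

We generate the schedule from time $\delta$ down to time $0$. Particle $i$ rings at rate $h(g_i(s))$, where

$$h(g)=\frac{\mathbf 1\{g\ge g_*\}}{8kLg},\qquad g_*=\delta e^{-L},\qquad\int_0^\delta h=\frac1{8k}.$$

When $i$ rings, we create an event by putting $i$ in a uniformly chosen slot of $e$ and filling the other slots with independent uniform *partners*. Thus $e$ occurs at rate $n^{1-k}\lambda_e(s)$, where

$$\lambda_e(s)=\frac1k\sum_{l=1}^kh(g_{i_l}(s)).$$

Write $g_e=\min_{i\in e}g_i$, and let $\Gamma$ be block diagonal with blocks $g_i^{-1/2}I_d$.

**The forward pass.** Start from $\hat X_0=x_0$. Across a segment $(s,t]$ of particle $i$, set

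$$\hat X^i_t=\hat X^i_s+G^i_t-G^i_s+\sqrt{t-s}\;\xi^i. \tag{3.7}$$

For segments starting at $0$, the $\xi^i$ are independent standard Gaussians. The events are then processed in increasing time. At an event $(s,e)$ the positions $x^i=\hat X^i_s$, $i\in e$, are known. We draw the noises $\xi_e=(\xi^i)_{i\in e}$ of the segments starting there from the density

$$p_e(\xi_e)\propto\varphi(\xi_e)\big(1+[H_e/\lambda_e]_{1/2}\big),\qquad H_e=b_e(x)\cdot\Gamma\xi+\tfrac12\Delta_e(x):\Gamma(\xi\xi^\top-I)\Gamma. \tag{3.8}$$

Here $\Gamma$ and $\lambda_e$ are evaluated at $s$. If $g_e(s)<g_*$, we use $p_e=\varphi$ instead. The function $H_e$ involves only the particles in $e$ and costs two queries. Rejection from $\varphi$ samples $p_e$ in at most three trials on average.

### 3.4. Assembling the Method

One step of CN-RBM proceeds as follows.

1. Generate the schedule. If some particle acquires more than $100kL$ segments, stop and return $x_0$.
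2. Sample jointly, by Proposition 3.2, the increments of $G$ that occur in (3.7). Section 5 specifies $S$ and $Y$.
3. Run the forward pass and return $\hat X_\delta$.

The observation times are reached by such steps, each of length at most $\delta_0=(2MdL)^{-C_0}$. Here $M$ is the bound in Assumption 1, after the time change, and $C_0=C_0(k,\gamma)$ is sufficiently large.

## 4. Assumptions and Results

**Assumption 1.** There are $\gamma\in(0,1]$ and $M\ge\sigma^2>0$ such that, for all $e,x,y$,
$$|b_e(x)|\le M,\qquad\|a_e(x)\|\le M,\qquad\|a_e(x)-a_e(y)\|\le M\max_{i\in e}|x^i-y^i|^\gamma,\qquad a(x)\succeq\sigma^2I.$$

Under this assumption, (2.1) has a weak solution that is unique in law and Markov [23].

**Theorem 4.1.** *Suppose Assumption 1 holds. Fix $X_0$ and times $0<t_1<\dots<t_J\le T$, and put $\theta=M/\sigma^2$. CN-RBM samples $(X_{t_1},\dots,X_{t_J})$ to total variation error $\varepsilon$. Its expected number of queries and operations is at most*
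$$C\,n\,(J+\sigma^2T)\Big(\theta d\log\frac{2nd\theta(J+\sigma^2T)}{\varepsilon}\Big)^C,\qquad C=C(k,\gamma).$$

The Gaussian step has a general form. Under the hypotheses below, matrix Bernstein gives a constant factor spectral approximation from $O(R\log N)$ samples. For low rank samples, essentially the same number gives high accuracy in total variation.

**Theorem 4.2.** *Let $\Sigma=S+\mathbb EY\succ0$ be $N\times N$, with $S$ known and $Y$ symmetric of rank at most $r$. Suppose that $\tilde Y=\Sigma^{-1/2}Y\Sigma^{-1/2}$ satisfies $\|\tilde Y\|\le R$ and $\|\mathbb E\tilde Y^2\|\le R$ for a known $R\ge1$. Then $CrR\log^4(2NR/\varepsilon)$ independent samples of $Y$ suffice to sample $\mathcal N(0,\Sigma)$ to total variation error $\varepsilon$.*

**Corollary 4.3.** *Let $\Sigma$ be $n\times n$. The following numbers of entries suffice to sample $\mathcal N(0,\Sigma)$ to total variation error $\varepsilon$.*

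1. *If $\Sigma\succeq I$ and $|\Sigma_{ij}|\le\theta/n$ for $i\ne j$, with $\theta\ge1$ known: $Cn\theta^2\log^4(2n\theta/\varepsilon)$ entries.*
2. *If $\Sigma=K+\lambda I$ with $K\succeq0$, and the effective dimension $\mathrm{Tr}\,K(K+\lambda I)^{-1}$ is at most $D$, with $\lambda>0$ and $D\in[1,n]$ known: $CnD\log^4(2n/\varepsilon)$ entries. The running time is $nD^2\,\mathrm{polylog}(n/\varepsilon)$.*

In the ranges below, both entry counts are optimal up to logarithms.

**Theorem 4.4.** *Consider randomized adaptive algorithms that read at most $Q$ entries.*

1. *If $C\le\theta\le\sqrt n/3$, then error at most $1/2$ on the class in Corollary 4.3(1) requires $Q\ge cn\theta^2/\log^2n$.*
2. *If $D$ is an integer with $8\le D\le n/2$, then error at most $1/2$ on the class in Corollary 4.3(2) requires $Q\ge nD/160$.*
3. *Let $n$ be large. Suppose that, on the first class with $\theta=1$, the algorithm outputs with probability at least $1/2$ a matrix $\hat\Sigma\succ0$ satisfying $\mathrm{TV}(\mathcal N(0,\hat\Sigma),\mathcal N(0,\Sigma))\le10^{-3}$. Then $Q\ge n(n-1)/4$.*

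Part 3 rules out any subquadratic black-box method that first constructs a covariance of this accuracy and then samples from it.

The proof of Theorem 4.1 has three ingredients.

*Sampling the Frozen Noise.* The required increments of $G$ form a well conditioned Gaussian vector with the same few-body structure as $a$.

*Interpolation.* We run the true diffusion until time $s$ and the algorithm afterwards. On average over the schedule, the effect of the events cancels the terms $\mathcal D_e$.

*Smoothing.* The cancellation fails just before the end of a segment. There, the ellipticity of the true diffusion makes the error integrable.

## 5. Proof of Theorem 4.1

*Proof of Theorem 4.1.* A linear time change replaces $(\sigma^2,M,T)$ by $(2,2\theta,\sigma^2T/2)$, so we assume $a\succeq2I$ and $M\ge2$. Each particle belongs to at most $kn^{k-1}$ tuples. Hence

$$n^{1-k}\sum_e\Pi_e\preceq kI,\qquad a\preceq kMI,\qquad|b^i|\le kM. \tag{5.1}$$

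In this section and in Lemma 6.2, $P$ denotes any quantity bounded by $C(ndML)^C$, and $\beta=\gamma/(3+\gamma)$. We show that one step of length $\delta\le\delta_0$ has total variation error at most $Pe^{-\beta L}$, uniformly in $x_0$.

**Step 1: the increments of $G$.** By Lemma 6.1, the algorithm stops early with probability at most $3ne^{-L}$. Condition on a schedule for which it does not. Consider the normalized increments $|I|^{-1/2}\int_IdG^i$, where $I$ ranges over the segments of $i$ and $i\in[n]$.

For an $nd\times nd$ matrix $U$, let $U^\sharp$ have blocks
$$U^\sharp_{(i,I),(j,I')}=U^{ij}\,\frac{|I\cap I'|}{\sqrt{|I||I'|}}.$$
The segments of one particle are disjoint, so $U^\sharp$ is the compression of $U\otimes\mathrm{Id}$ to an orthonormal family in $\mathbb R^{nd}\otimes L^2[0,\delta]$. The map $U\mapsto U^\sharp$ therefore preserves the identity and the semidefinite order. The covariance of the normalized increments is $(a(x_0)-I)^\sharp$, and its spectrum lies in $[1,kM]$.

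Divided by $\kappa=kM$, this covariance is $S+\mathbb EY$, where
$$S=-I/\kappa,\qquad Y=n\,a_e(x_0)^\sharp/\kappa,\qquad e\text{ uniform on }[n]^k.$$
Take $\Pi=\Pi_e^\sharp$, a coordinate projection of rank at most $100k^2dL$. Then $\|Y\|\le n/k$ and $Y^2\preceq(n/k)^2\Pi$. By (5.1), $\mathbb E\Pi\preceq(k/n)I$, so (3.3) holds with $R=n$. Proposition 3.2 samples the increments with error $Pe^{-L/2}$, at cost $Cn(dML)^C$.

It remains to analyze the ideal step, which never stops early and uses the exact Brownian motion $G$.

**Step 2: an identity for the error.** Let $F:\mathbb R^{nd}\to[0,1]$ be measurable, and fix the schedule. Let $F_s(x)$ be the expectation of $F(\hat X_\delta)$ when the forward pass starts from $x$ at time $s$. This pass uses the events strictly after $s$, untilted noise on the initial segments, and the original freezing point $x_0$. Let $F_s^e(x)$ be the same expectation when the initial noises of the particles in $e$ are drawn from $p_e$ instead.

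After the initial noises $\xi$ are drawn, the pass depends on $(x,\xi)$ only through $x+\Gamma^{-1}\xi$. So there is a function $\Psi_s$ with values in $[0,1]$ such that, for $\xi\sim\mathcal N(0,I)$,
$$F_s(x)=\mathbb E\,\Psi_s(x+\Gamma^{-1}\xi),\qquad F^e_s(x)=\mathbb E\Big[\frac{p_e(\xi_e)}{\varphi(\xi_e)}\Psi_s(x+\Gamma^{-1}\xi)\Big]. \tag{5.2}$$
Differentiating the Gaussian density gives
$$\mathcal D_eF_s(x)=\mathbb E\big[H_e\,\Psi_s(x+\Gamma^{-1}\xi)\big]. \tag{5.3}$$

Let $X$ solve (2.1) from $x_0$, independently of the schedule, and write $\mathbb E_X$ for expectation over $X$ alone. By (5.2), $F_s$ is a function bounded by one, convolved with $\mathcal N(0,g_{\min}I)$, where $g_{\min}=\min_ig_i(s)$. Lemma 6.2 gives
$$|\mathbb E_X\mathcal D_eF_s(X_s)|\le P\,g_{\min}(s)^{\beta-1}. \tag{5.4}$$

Suppose $(t,e)$ is the first event after $s$. Splitting the Gaussian increments at time $t$ shows that
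$$F_s=F^e_t*\mathcal N(0,(t-s)a(x_0)).$$
If there is no such event, the same holds with $t=\delta$ and $F$ in place of $F_t^e$. Put $\psi(s)=\mathbb E_XF_s(X_s)$. Between events, Itô's formula and (3.6) give
$$\psi'(s)=n^{1-k}\sum_e\mathbb E_X\mathcal D_eF_s(X_s).$$
By (5.4), the integral of $|\psi'|$ is at most $P$ times the number of segments. The second part of Lemma 6.2 gives $\psi(t-)=\mathbb E_XF^e_t(X_t)$ at an event, and $\psi(\delta-)=\mathbb EF(X_\delta)$. Therefore
$$\mathbb EF(X_\delta)-F_0(x_0)=\int_0^\delta\psi'(s)\,ds-\sum_{\text{events }(s,e)}\mathbb E_X(F_s^e-F_s)(X_s).$$

Now average over the schedule. The functions $F_s$ and $F^e_s$ depend only on events strictly after $s$, so they are predictable in reversed time. The compensation formula yields
$$\mathbb EF(X_\delta)-\mathbb EF(\hat X_\delta)=\mathbb E\int_0^\delta n^{1-k}\sum_e\mathbb E_X\big[\mathcal D_eF_s-\lambda_e(F^e_s-F_s)\big](X_s)\,ds. \tag{5.5}$$

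**Step 3: terms with $g_e<g_*$.** Here $F^e_s=F_s$ and $g_{\min}<g_*$. By (5.4), these terms contribute at most
$$P\,\mathbb E\sum_i\int_0^\delta g_i(s)^{\beta-1}\mathbf 1\{g_i(s)<g_*\}\,ds\le P\,\mathbb E[\text{number of segments}]\,\frac{g_*^\beta}{\beta}\le Pe^{-\beta L}.$$
The last inequality uses Lemma 6.1.

**Step 4: terms with $g_e\ge g_*$.** Put $w=H_e/\lambda_e$. Since $\lambda_e\ge1/(8k^2Lg_e)$ and $g_e\le\delta$,
$$|w|\le8k^2L\Big(M\sqrt\delta\,|\xi_e|+\|\Delta_e(x)\|\,(|\xi_e|^2+kd)\Big). \tag{5.6}$$
The function $w$ has mean zero under $\varphi$. So the normalizing constant in (3.8) differs from one by at most $\mathbb E_\xi|w-[w]_{1/2}|$, and
$$\|p_e-\varphi\,(1+w)\|_{L^1}\le2\,\mathbb E_\xi|w-[w]_{1/2}|.$$
By (5.2) and (5.3), the bracket in (5.5) is at most $2\lambda_e\mathbb E_\xi|w-[w]_{1/2}|$ in absolute value.

Take $x=X_s$. By (5.1), each scalar coordinate of $X_s-x_0$ is the sum of a term bounded by $kM\delta$ and a continuous martingale with quadratic variation at most $kM\delta$. The exponential martingale inequality and (F3) show that, outside an event of probability $Pe^{-L}$,
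$$\max_{i\in e}|X^i_s-x_0^i|\le C\sqrt{MdL\delta},\qquad|\xi_e|^2\le8kdL.$$
When these bounds hold, $\|\Delta_e(X_s)\|\le CM(MdL\delta)^{\gamma/2}$. Then (5.6) gives $|w|\le1/2$, provided $C_0$ is large enough.

On the exceptional event, use $\|\Delta_e\|\le2M$, (5.6) and Cauchy–Schwarz. This gives $\mathbb E_{X,\xi}|w-[w]_{1/2}|\le Pe^{-L/2}$ for every schedule. Finally, $\mathbb E\int_0^\delta n^{1-k}\sum_e\lambda_e\,ds$ is the expected number of events, which is at most $3n$ by Lemma 6.1. These terms therefore contribute at most $Pe^{-L/2}$.

**Step 5: conclusion.** Since $\beta\le1/4$, each step has error at most $Pe^{-\beta L}$. At most $J+T/\delta_0$ steps are needed, and by the Markov property their errors add. Taking $L=C\log(2ndM(J+T)/\varepsilon)$ makes the total at most $\varepsilon$.

Each step has $O(nL)$ segments. The schedule is generated with a priority queue, and an event costs two queries and $Cd^C$ expected operations in the forward pass. With Step 1, the expected cost per step is $Cn(dML)^C$. Undoing the time change proves the theorem. $\square$

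## 6. Technical Lemmas

**Lemma 6.1.** *The expected number of events in the schedule is at most $3n$, and the expected number of segments is at most $4kn$. With probability at least $1-3ne^{-L}$, every particle has at most $100kL$ segments.*

*Proof.* When a segment is created at its right endpoint, give it an independent alarm with hazard $h$. It rings if the alarm sounds before the segment is cut by another event. Call it *armed* if its alarm time is at most $\delta$. This has probability at most $1/(8k)$.

If there are at least $t\ge n$ events, then at least $t$ of the first $n+kt$ segments are armed. The corresponding binomial variable has mean at most $t/4$, so this has probability at most $(e/4)^t$. Summing over $t$ bounds the expected number of events by $3n$. Each event creates at most $k$ segments, which gives the second expectation.

Except with probability $e^{-L}$, there are at most $n+\lceil3L\rceil$ events. Among that many events, the number of times $i$ is drawn as a partner is binomial with mean at most $5kL$. It exceeds $v=\lceil40kL\rceil$ with probability at most $e^{-L}$.

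If $i$ is a partner at most $v$ times and rings more than $v$ times, then $v+1$ of its first $2v+1$ segments are armed. This has probability at most $2^{2v+1}8^{-v-1}\le e^{-L}$. Otherwise $i$ has at most $2v+1\le100kL$ segments. A union bound over $i$ finishes the proof. $\square$

The next lemma uses the one-step freezing argument of Fournier and Printems [15].

**Lemma 6.2.** *In the setting of Section 5, let $f=f_0*\mathcal N(0,gI)$ with $|f_0|\le1$ and $0<g\le1$. For $0\le s<t\le\delta$,*
$$|\mathbb E\,\mathcal D_ef(X_s)|\le Pg^{\beta-1},\qquad\mathrm{TV}\big(X_t,\;\mathrm{Law}(X_s)*\mathcal N(0,(t-s)a(x_0))\big)\le P(t-s)^\beta.$$

*Proof.* Partial derivatives of $f$ of order $j\le3$ are bounded by $Cg^{-j/2}$. The first order part of $\mathcal D_ef$ is thus at most $Pg^{-1/2}\le Pg^{\beta-1}$.

For the second order part, let $\tau=g^{1-\beta}$. If $s\le\tau$, then $\mathbb E\|\Delta_e(X_s)\|\le P\tau^{\gamma/2}$, which gives the bound $P\tau^{\gamma/2}/g$.

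If $s>\tau$, put $\tilde X=X_{s-\tau}+a(X_{s-\tau})^{1/2}(W_s-W_{s-\tau})$. The square root is Lipschitz on matrices $\succeq2I$, so Itô's isometry gives $\mathbb E|X_s-\tilde X|\le P\tau^{(1+\gamma)/2}$. In $\mathbb E[\Delta_e(X_s):\nabla^2f(X_s)]$, first replace $\Delta_e(X_s)$ by $\Delta_e(X_{s-\tau})$, and then replace $\nabla^2f(X_s)$ by $\nabla^2f(\tilde X)$. Given the past at time $s-\tau$, the vector $\tilde X$ is Gaussian with covariance at least $\tau I$. Since $|f|\le1$, the conditional mean of $\nabla^2f(\tilde X)$ has entries bounded by $C/\tau$. In both cases the second order part is at most
$$P\big(\tau^{\gamma/2}g^{-1}+\tau^{(1+\gamma)/2}g^{-3/2}+\tau^{-1}\big)=P\big(g^{3\beta/2-1}+2g^{\beta-1}\big).$$
This proves the first claim.

For the second, take a continuous $f_0$ with $|f_0|\le1$, and let $f_u=f_0*\mathcal N(0,(t-u)a(x_0))$ for $s\le u<t$. Itô's formula, (3.6) and the first claim give
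$$|\mathbb Ef_0(X_t)-\mathbb Ef_s(X_s)|\le P\int_s^t(t-u)^{\beta-1}du.$$
Bounded continuous functions determine the total variation distance. $\square$

### 6.1. Remaining Proofs

*Proof of Theorem 4.2.* Take $L=C\log(2NR/\varepsilon)$. Let $\Sigma_0$ be $S$ plus the average of $\lceil CRL\rceil$ samples of $Y$. By (F2), applied to $\tilde Y-\mathbb E\tilde Y$, we have $\frac12\Sigma\preceq\Sigma_0\preceq\frac32\Sigma$ except with probability $2Ne^{-L}$.

On this event put $U=(2\Sigma_0)^{-1/2}$ and $H=U\Sigma^{1/2}$. Then $\frac13I\preceq U\Sigma U\preceq I$ and $\|H\|\le1$. Also $UYU=H\tilde YH^\top$ and $(UYU)^2\preceq H\tilde Y^2H^\top$. So $U\Sigma U=USU+\mathbb E[UYU]$ satisfies (3.3) with $\kappa=3$. Apply Proposition 3.2 with fresh samples, taking $\Pi$ to be the projection onto the range of $UYU$, and multiply the output by $U^{-1}$. $\square$

*Proof of Corollary 4.3.* Let $\mathbf e_i$ denote the standard basis vectors.

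1. Read the diagonal of $\Sigma$ and call it $S$. For $(i,j)$ uniform on $[n]^2$, let
$$Y=\tfrac12n^2\,\Sigma_{ij}(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top)\mathbf 1\{i\ne j\}.$$
Then $\Sigma=S+\mathbb EY$, $\|Y\|\le n\theta$ and $\mathbb EY^2\preceq n\theta^2I$. Since $\Sigma\succeq I$, the same bounds hold for $\tilde Y$. Apply Theorem 4.2 with $r=2$ and $R=n\theta^2$.

2. Rescale so that $\lambda=1$. Recursive Nyström sampling [20] has the following guarantee. With probability at least $1-\varepsilon/2$, it uses $O(ns)$ entries and $O(ns^2)$ operations, where $s=O(D\log(2D/\varepsilon))$, and returns an $n\times s$ matrix $\Phi$ such that $K'=K-\Phi\Phi^\top$ satisfies $0\preceq K'\preceq I$. We halt it if it exceeds this budget. Since $\mathcal N(0,\Phi\Phi^\top)$ can be sampled directly, it suffices to sample $\mathcal N(0,I+K')$.

   As $K'\preceq K$, Weyl's monotonicity theorem gives
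$$t:=\mathrm{Tr}\,K'\le\sum_i\min(1,\lambda_i(K))\le2D.$$
The case $t=0$ is trivial. Otherwise read the diagonal, draw $(i,j)$ with probability $p_{ij}=(K'_{ii}+K'_{jj})/(2nt)$, and set
$$Y=\frac{K'_{ij}}{2p_{ij}}(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top).$$
Since $|K'_{ij}|\le(K'_{ii}+K'_{jj})/2$, we have $\mathbb EY=K'$ and $\|Y\|\le nt$. The matrix $\mathbb EY^2$ is diagonal. Its $i$-th entry vanishes if $K'_{ii}=0$, and is otherwise at most
$$\sum_j\frac{(K'_{ij})^2}{p_{ij}}\le2nt\,\frac{(K'^2)_{ii}}{K'_{ii}}\le2nt.$$
Apply Proposition 3.2 to $(I+K')/2$ with $\kappa=r=2$, $R=4nD$ and $L=C\log(2n/\varepsilon)$. Each sample costs one entry of $K$ and $O(s+\log n)$ operations. $\square$

*Proof of Theorem 4.4.* For parts 1 and 3, let $E$ be symmetric with zero diagonal and independent uniform signs above the diagonal. Put $\Sigma=2I+\theta E/n$. With probability $1-o(1)$ we have $\|E\|\le3\sqrt n$, and then $I\preceq\Sigma\preceq3I$.

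*Part 1.* For such $E$ and $x\sim\mathcal N(0,\Sigma)$, the statistic $x^\top Ex$ has mean $\theta(n-1)$ and variance at most $18n^2$. Hence, when $\theta$ (and so $n$) is large enough, the event
$$\mathcal E=\{x^\top Ex\ge\theta n/2,\quad\|x\|_\infty^2\le12\log n,\quad|x|^2\le4n\}$$
has probability at least $0.9$. The output $x$ of the algorithm must therefore satisfy $\mathcal E$ with probability at least $1/3$, averaged over $E$.

Write $E=E'+E''$, where $E'$ contains the queried pairs. For fixed $y\in\{\pm1\}^n$, Azuma's inequality gives $\mathbb P(y^\top E'y>4\sqrt{nQ})\le e^{-2n}$. A quadratic form with zero diagonal attains its maximum over a cube at a vertex. So, except with probability $2^ne^{-2n}$,
$$x^\top E'x\le4\|x\|_\infty^2\sqrt{nQ}\qquad\text{for all }x.$$
Given the transcript and the output, $x^\top E''x$ is centered with variance at most $2|x|^4$. If $Q<n\theta^2/(192\log n)^2$, Chebyshev's inequality gives $\mathbb P(\mathcal E)\le512/\theta^2+2^ne^{-2n}<1/3$, a contradiction.

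*Part 2.* We use hidden clusters, as in the lower bounds for kernel regression in [11]. Give index $i\le D$ the label $c_i=i$, and give the other indices independent uniform labels in $[D]$. Let $\lambda=1$ and $K_{ij}=t\,\mathbf 1\{c_i=c_j\}$. Then $K$ has rank $D$, so its effective dimension is at most $D$.

From a sample $x$, guess that $c_i$ is the $j\le D$ minimizing $|x_i-x_j|$. For $t$ large enough, all guesses from an exact sample are right with probability at least $0.95$. From the algorithm's output they are all right with probability at least $0.45$.

Fix $i>D$, the other labels and the algorithm's randomness. Consider the fictitious run in which every off-diagonal query involving $i$ returns zero. The true run agrees with it until $i$ is first paired with an index of the same label. If the true run guesses $c_i$ with at most $D/8$ such queries, then $c_i$ is either one of the first $\lfloor D/8\rfloor$ labels tested in the fictitious run or that run's guess. This has probability at most $1/8+1/D\le1/4$.

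So $i$ is involved in more than $D/8$ queries with probability at least $1/5$. Summing over $i$ gives $2Q\ge(n-D)D/40$, as required.

*Part 3.* If $Q<n(n-1)/4$, at least half of the pairs are unread. Given the transcript and $\hat\Sigma$, each unread pair independently has $|\hat\Sigma_{ij}-\Sigma_{ij}|\ge1/n$ with probability at least $1/2$. Thus $\|\hat\Sigma-\Sigma\|_F^2\ge1/5$ with probability $1-o(1)$. By (F1) and $\Sigma\preceq3I$, the total variation distance then exceeds $10^{-3}$. $\square$

## 7. Gaussian Sampling from Random Batches

We first deduce Proposition 3.2 from Lemma 3.1.

*Proof of Proposition 3.2.* Since $1-1/\kappa\le\rho^2$, the spectrum of $A$ lies in $[0,\rho]$. Write $q=\sqrt{1-p}$, where the polynomial $p$ has nonnegative coefficients and $p(1)=1-1/(4\kappa)<1$. The binomial series shows that
$$0<q_0\le1,\qquad q_j\le0\quad(j\ge1),\qquad\sum_{j\ge1}|q_j|=q_0-q(1)\le1.$$
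Let $\bar q$ be the truncation of $q$ at degree $m$. On $[0,\rho]$ we have $0\le q\le\bar q\le1$ and $\bar q-q\le\rho^m\le e^{-L}$.

Consider the ideal recursion $w_m^\circ=q_mZ$ and $w_j^\circ=q_jZ+Aw^\circ_{j+1}+\eta Z_j$, with independent standard Gaussians $Z_j$. Its solution is
$$w_j^\circ=\sum_{l=j}^mq_lA^{l-j}Z+\eta\sum_{l=j}^{m-1}A^{l-j}Z_l.$$
Each $w^\circ_j$ is centered Gaussian with covariance at most $(1+m\eta^2)I\preceq2I$. By (3.4) and $\Sigma=I-\rho A$,
$$\mathrm{Cov}(w_0^\circ)=\bar q(A)^2+\eta^2\sum_{l=0}^{m-1}A^{2l}=\Sigma+\bar q(A)^2-q(A)^2.$$
The difference from $\Sigma$ has norm at most $2e^{-L}$. By (F1),
$$\mathrm{TV}(w_0^\circ,\mathcal N(0,\Sigma))\le3\kappa\sqrt N\,e^{-L}. \tag{7.1}$$

Next we compare (3.5) with the ideal recursion. For fixed $w$, the vector $u=-\rho^{-1}Yw\,\mathbf 1\{|\Pi w|^2\le16rL\}$ satisfies $uu^\top\preceq64rL\,Y^2$, because $\rho\ge1/2$ and $Yw=Y\Pi w$. Hence (3.1) holds with $V=64rLR$. By Lemma 3.1 and (F1), the two transition laws from $(Z,w)$ differ in total variation by at most
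$$(N+B+1)e^{-L}+\frac{2R}{\eta}\,\mathbb E_Y\big[|\Pi w|\,\mathbf 1\{|\Pi w|^2>16rL\}\big].$$

Couple the recursions until they first differ. The probability that they ever differ is at most the sum of these bounds, averaged over the ideal iterates $w=w^\circ_{j+1}$. Such an iterate is independent of the fresh sample $Y$ and has covariance at most $2I$. By (F3) and Cauchy–Schwarz, the averaged expectation is at most $\sqrt{2r}\,e^{-L/2}$. Together with (7.1), this proves the error bound. At most $2mB\le CrR\kappa^3L^4$ samples are used.

For the running time, $q_0,\dots,q_m$ are obtained from $q^2=1-p$ in $O(m^2)$ operations. If $\Pi$ is a coordinate projection, each $v_j$ in (3.2) has at most $r$ nonzero entries and costs $O(r^2)$ operations. Replace the square root in (3.2) by its binomial series in $\eta^{-2}\sum_jv_jv_j^\top$, truncated at degree $\lceil2L\rceil$. This costs $O(L(N+Br))$ operations per batch. When that matrix has norm at most $1/2$, the covariance changes by a relative error of at most $Ce^{-L}$, which adds $C\sqrt Ne^{-L}$ in total variation by (F1). Otherwise the output was allowed to be arbitrary. $\square$

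### 7.1. Proving Lemma 3.1

Let the pairs $(v_j,\zeta_j)$ arrive at the times of a Poisson process of rate $B$ on $[0,1]$. Summing over the arrivals up to time $t$, put
$$y_t=\sum_j\zeta_jv_j,\qquad \Lambda_t=\eta^2I-\sum_jv_jv_j^\top.$$
Let $\tau$ be the first time at which $\Lambda_t\succeq\eta^2I/2$ fails.

Since $B\ge128LV/\eta^2$ and $B\ge128LR$, we have
$$|v_j|^2\le\frac{4LVR}{B^2}\le\frac{\eta^2}{4L},\qquad2B\,\mathbb E\,v_jv_j^\top\preceq\frac{8LV}{B}I\preceq\frac{\eta^2}{16}I.$$
There are more than $2B$ arrivals with probability at most $e^{-B/3}\le e^{-L}$. By (F2), the sum of $2B$ independent terms $v_jv_j^\top$ has norm at least $\eta^2/2$ with probability at most $N(e/8)^{2L}\le Ne^{-L}$. Thus, except with probability $(N+1)e^{-L}$, we have $\tau>1$ and the output is given by (3.2). Moreover $\Lambda_t\succeq\eta^2I/4$ up to and including time $\tau$.

Fix a measurable $F:\mathbb R^N\to[0,1]$ and define
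$$U(t,y,\Lambda)=\mathbb E\,F\big(y+(1-t)\mathbb Eu+\Lambda^{1/2}Z\big).$$
For $\Lambda\succ0$ this is smooth in $(t,y)$, and $\partial_tU=-\mathbb Eu\cdot\nabla_yU$. If $\Lambda-vv^\top\succ0$, Gaussian convolution and integration by parts give the exact identity
$$\int U(t,y+zv,\Lambda-vv^\top)\Big(1+\frac z\ell\Big)\varphi(z)\,dz=U(t,y,\Lambda)+\frac v\ell\cdot\nabla_yU(t,y,\Lambda). \tag{7.2}$$
The density of $\zeta_j$ differs from $(1+z/\ell)\varphi(z)$ by at most $2\varphi(\ell)/\ell\le e^{-L}$ in $L^1$.

Arrivals occur at rate $B$, and $B\,\mathbb Ev_j/\ell=\mathbb Eu$. By (7.2), the mean effect of the jumps on $U(t,y_t,\Lambda_t)$ before time $\tau$ cancels $\partial_tU$, up to an error of $Be^{-L}$ per unit time. Dynkin's formula gives
$$\big|\mathbb E\,U(\tau\wedge1,y_{\tau\wedge1},\Lambda_{\tau\wedge1})-U(0,0,\eta^2I)\big|\le Be^{-L}.$$
The second term is the mean of $F$ under $\mathcal N(\mathbb Eu,\eta^2I)$. The first differs from $\mathbb EF(\mathrm{Batch}_\eta(u))$ by at most $(N+1)e^{-L}$. This proves Lemma 3.1. $\square$
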